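# Ellipse Dominance on Convex Outlines and a Sharp Eigenvalue Bound

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Direct least squares fitting [1] returns an ellipse for any data, and it is routinely applied to outlines that are not ellipses. Its generalized eigen problem has one positive eigenvalue, the residual of the best ellipse, and two negative ones, which belong to hyperbolas [2]. Ruan and Fessler [3] track the elliptic eigenvector with a damped inverse iteration. Their gain is restricted by the condition number of this spectrum, which they suggest estimating from prior information or training. Inverse iteration favors the eigenvalue of smallest modulus, whatever its sign. This raises a geometric question: **when the data lie on a closed convex curve, can the best hyperbola fit better than the best ellipse?**

We show that it cannot, provided the curve is sampled at equal areas about the centroid of the enclosed region.

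- The residual of the best ellipse is at most 4/7 of that of the best hyperbola, with equality exactly for triangles (Theorem 1).
- The ellipse still wins under independent Gaussian noise of any covariance, and under a wider class of perturbations (Theorem 2).
- If the whole outline is seen in every frame and translates at constant velocity, a sliding window always preserves this dominance. Discounting can destroy it (Section IV).

Under dominance, the recursion of [3] on fixed full-rank data converges from every elliptic start for every constant gain in (0,1]. Earlier work [1–3] identifies the signs and meaning of the eigenvalues. We know of no earlier bound on their ratio over a class of shapes.

The proof also gives a sharp mixed fourth-moment inequality for all planar convex bodies (Theorem 3). In particular, uncorrelated coordinates always have nonpositively correlated squares. This property was known for special families: $\ell_p$ balls and generalized Orlicz balls in the standard basis [4, 5], and $\ell_p$ balls with $p\ge2$ and certain projections in every orthonormal basis [6]. It can fail in dimension three [5].

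## II. Conic Fitting Model for Convex Outlines

We represent the data by a random point $Z$ in the plane, with finite fourth moments and nonsingular covariance. Its scatter matrix $\boldsymbol S$ is the second-moment matrix of $(x^2,xy,y^2,x,y,1)$. For a form $p=ax^2+bxy+cy^2$, let

$$\Delta(p)=4ac-b^2,\qquad R(p)=\min_{\ell\ \text{affine}}\mathbb E\,[p(Z)-\ell(Z)]^2 .$$

These are quadratic forms in $(a,b,c)$. Their matrices are the constraint block $\tilde{\boldsymbol C}$ and the Schur complement $\tilde{\boldsymbol S}$ of [3]. We write $R(p,q)$ for the bilinear form of $R$, and define

$$\lambda_E=\inf_{\Delta(p)=1}R(p),\qquad \lambda_H=\inf_{\Delta(p)=-1}R(p),\qquad \beta=\frac{\lambda_E}{\lambda_H}. \tag{2.1}$$

An invertible affine map of the data multiplies $\lambda_E$ and $\lambda_H$ by the same factor, so $\beta$ is affine invariant. If $\boldsymbol S$ has full rank, the pair $(\tilde{\boldsymbol S},\tilde{\boldsymbol C})$ has eigenvalues $\lambda_1>0>\lambda_2\ge\lambda_3$. Simultaneous diagonalization gives $\lambda_E=\lambda_1$ and $\lambda_H=|\lambda_2|$, so $\beta$ is then continuous in the moments of $Z$.

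A *frame* is an orthonormal pair of linear forms $(u,v)$. If $Z$ is centered with covariance $\sigma^2\boldsymbol I$, projecting out the affine functions gives, for every frame,

$$R(u^2,v^2)=\mathbb E[u^2v^2]-\sigma^4-\sigma^{-2}\big\langle \mathbb E[u^2Z],\,\mathbb E[v^2Z]\big\rangle . \tag{2.2}$$

Let $K$ be a planar convex body (compact, with nonempty interior) whose centroid is the origin. Let $X$ be uniform on $K$, and let $P$ be its radial projection onto $\partial K$. We call $P$ the *equal-area outline* of $K$. For an ellipse it has uniform phase, and for a regular polygon it is uniform in arc length. Like the fit itself, this sampling rule commutes with affine maps.

We have $X=tP$, where $t$ is independent of $P$ and has density $2t$ on $[0,1]$. Hence, for a homogeneous polynomial $F$ of degree $n$,

$$\mathbb E F(P)=\frac{n+2}{2}\,\mathbb E F(X). \tag{2.3}$$

The following lemma reduces the comparison of the two fits to a sign condition. The condition is a form of cross-positivity [7].

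**Lemma 1:** If $R(u^2,v^2)\le-\delta$ for every frame, then $\lambda_H\ge\lambda_E+\delta$.

*Proof:* A form with $\Delta=-1$ equals $au^2-cv^2$ in some frame, with $a,c>0$ and $4ac=1$. The form $au^2+cv^2$ has $\Delta=1$, and

$$R(au^2-cv^2)=R(au^2+cv^2)-4ac\,R(u^2,v^2)\ge\lambda_E+\delta .\qquad\blacksquare$$

## III. Dominance of the Elliptic Eigenvalue

Convexity enters through one fact: every one-dimensional marginal of $X$ has a density that is concave on its support. Claim 1 in the Appendix shows that the skewness $\gamma$ and the kurtosis $k$ of such a density satisfy

$$\frac95\le k\le\frac{12}5,\qquad k\ge\frac85+\frac52\gamma^2 . \tag{3.1}$$

Moreover, $k=9/5$ exactly for uniform densities and $k=12/5$ exactly for triangular ones.

**Theorem 1:** For the equal-area outline of any planar convex body $K$, we have $\lambda_H>0$ and

$$\beta\le\frac47 .$$

Equality holds if and only if $K$ is a triangle.

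*Proof:* By affine invariance we may assume that $X$ has identity covariance. Fix a frame and call it $(x,y)$. Unless $P$ appears explicitly, moments in this proof are those of $X$.

Let $\gamma(\theta)$ and $k(\theta)$ be the third and fourth moments of $x\cos\theta+y\sin\theta$. They are trigonometric polynomials, which we write as

$$f(\theta):=\tfrac{12}5-k(\theta)=d+\operatorname{Re}\big(Ae^{2i\theta}+Be^{4i\theta}\big),$$

$$G(\theta):=\tfrac{5}{2\sqrt2}\,\gamma(\theta)=\operatorname{Re}\big(g_1e^{i\theta}+g_3e^{3i\theta}\big).$$

The mean $d$ does not depend on the frame. By (3.1),

$$f\ge0,\qquad G^2\le1-\tfrac54 f . \tag{3.2}$$

Since $f\ge0$, the Fourier coefficient formula gives $|A|\le2d$. The inequality $f(\pi/4)+f(-\pi/4)\ge0$ gives $\operatorname{Re}B\le d$.

*Fourth moments.* Expanding $(x\pm y)^4$ gives

$$3\,\mathbb E[x^2y^2]=k(\tfrac\pi4)+k(-\tfrac\pi4)-\tfrac12\big[k(0)+k(\tfrac\pi2)\big]. \tag{3.3}$$

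The right side equals $\frac{12}5-d+3\operatorname{Re}B$. The outline has covariance $2\boldsymbol I$, so (2.2) and (2.3) yield

$$R(x^2,y^2)=-\tfrac85-d+3\operatorname{Re}B+\tau,\qquad \tau:=-\tfrac{25}8\big\langle\mathbb E[x^2X],\mathbb E[y^2X]\big\rangle . \tag{3.4}$$

Averaging $k$ over $\theta$ gives $\mathbb E|X|^4=\frac83(\frac{12}5-d)$. Testing (2.1) with the form $(x^2+y^2)/2$, we obtain

$$\lambda_E\le\tfrac14\operatorname{Var}|P|^2=\tfrac14\big(3\,\mathbb E|X|^4-16\big)=\tfrac45-2d . \tag{3.5}$$

*Third moments.* Write $g_n=a_n-ib_n$. Comparing coefficients shows that the moments of $x^3,\ x^2y,\ xy^2,\ y^3$, multiplied by $5/(2\sqrt2)$, are

$$a_3+a_1,\qquad b_3+\tfrac13b_1,\qquad -a_3+\tfrac13a_1,\qquad -b_3+b_1 .$$

Therefore

$$\tau=|g_3|^2+\tfrac23\operatorname{Re}(g_1g_3)-\tfrac13|g_1|^2 . \tag{3.6}$$

We estimate $\tau$ by a quadrature at the three peaks of the third harmonic. Choose $\theta_0$ so that $\zeta=e^{3i\theta_0}$ satisfies $g_3\zeta=|g_3|$. For $j=0,1,2$, set

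$$\theta_j=\theta_0+\tfrac{2\pi j}3,\qquad w_j=\tfrac13\big(1+\tfrac23\cos4\theta_j\big)>0 .$$

Since $\sum_je^{in\theta_j}=0$ unless 3 divides $n$,

$$\sum w_j=1,\quad \sum w_je^{i\theta_j}=\tfrac13\bar\zeta,\quad \sum w_je^{2i\theta_j}=\tfrac13\zeta^2,\quad \sum w_je^{4i\theta_j}=\tfrac13 .$$

Now $G(\theta_j)=|g_3|+\operatorname{Re}(g_1e^{i\theta_j})$. We square this, drop the square of the second term, and use $|g_3|\bar\zeta=g_3$:

$$\sum w_jG(\theta_j)^2\ge|g_3|^2+\tfrac23\operatorname{Re}(g_1g_3)\ge\tau .$$

By (3.2), it follows that

$$\tau\le1-\tfrac54\sum w_jf(\theta_j)\le1-\tfrac54d+\tfrac5{12}|A|-\tfrac5{12}\operatorname{Re}B . \tag{3.7}$$

*Conclusion.* Combining (3.4), (3.5) and (3.7),

$$R(x^2,y^2)+\tfrac34\lambda_E\le-\tfrac{15}4d+\tfrac5{12}|A|+\tfrac{31}{12}\operatorname{Re}B\le\frac{-45+10+31}{12}\,d=-\frac d3 .$$

The frame was arbitrary, so Lemma 1 gives

$$\lambda_H\ge\tfrac74\lambda_E+\tfrac d3 . \tag{3.8}$$

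If $d>0$, then $\lambda_H>0$ and $\beta<4/7$.

If $d=0$, then $f\equiv0$, so every marginal is triangular. The chord length of $K$ is the difference of a concave and a convex boundary function, and wherever it is affine both functions are affine. Thus, for every direction, the extreme points of $K$ lie on at most three lines with that direction. Hence $K$ is a polygon. Choosing a direction parallel to no line through two vertices shows that it is a triangle.

Finally, let $K$ be a triangle, which is equilateral in our normalization. Then $f\equiv0$, and threefold symmetry gives $g_1=0$. The marginal normal to a side has a linear density with $\gamma^2=8/25$. Together with (3.2), this gives $|g_3|=1$, so (3.4) reads $R(x^2,y^2)=-3/5$ in every frame.

By the same symmetry, $x^2+y^2$ is uncorrelated with linear forms and $R$-orthogonal to traceless forms. The infima in (2.1) are therefore

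$$\lambda_E=R\Big(\frac{x^2+y^2}2\Big)=\frac45,\qquad \lambda_H=R\Big(\frac{x^2-y^2}2\Big)=\frac45+\frac35=\frac75 .\qquad\blacksquare$$

The remainder $d/3$ in (3.8) equals $\frac18\big(\frac{12}5-\operatorname{Var}|X|^2\big)$. It is thus proportional to the deficit in the planar case of the sharp thin-shell inequality of Chen and Klartag [8].

We next add noise. For a centered random point $Y$ and linear forms $u,v$ evaluated at $Y$, define the fourth cumulant

$$\kappa_Y(u,v)=\mathbb E[u^2v^2]-\mathbb E[u^2]\,\mathbb E[v^2]-2(\mathbb E[uv])^2 .$$

We call a random point $N$ with finite fourth moments *admissible* if, after centering, its third moments vanish and $\kappa_N(u,v)\le0$ for all $u,v$. The latter condition is an analogue of the Lebowitz inequality of statistical mechanics.

Every Gaussian vector is admissible, whether degenerate or not. By Theorem 3 below, so is a uniform error on a pixel or on any centrally symmetric convex body. Cumulants add, so independent sums of admissible points are admissible.

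**Theorem 2:** Let $Z=P+N$, where $P$ is the equal-area outline of a planar convex body $K$, and $N$ is admissible and independent of $P$. Then $\lambda_E<\lambda_H$. For each $K$, the supremum of $\beta$ over Gaussian noises is 1.

*Proof:* Center $N$ and choose coordinates in which $Z$ has identity covariance. Fix a frame $(u,v)$, and put

$$s_u=\mathbb E\,u(X)^2,\qquad s_v=\mathbb E\,v(X)^2,\qquad s_{uv}=\mathbb E\,u(X)v(X).$$

The third moments of $Z$ are those of $P$. With $m_u=\mathbb E[u(P)^2P]$, formula (2.2) becomes

$$R(u^2,v^2)=\kappa_P(u,v)+\kappa_N(u,v)-\langle m_u,m_v\rangle . \tag{3.9}$$

By (2.3) and Theorem 3 below,

$$\kappa_P(u,v)=3\,\mathbb E[u(X)^2v(X)^2]-4s_us_v-8s_{uv}^2\le-s_us_v-\tfrac{19}5s_{uv}^2 . \tag{3.10}$$

For the last term of (3.9) we use Banach's theorem [9]: a symmetric multilinear form on a Euclidean space attains its maximum modulus over unit vectors at equal arguments. We apply it to the trilinear form $\mathbb E[u(X)v(X)w(X)]$, with inner product $\mathbb E[u(X)v(X)]$. By (3.1), every marginal has $|\gamma|\le2\sqrt2/5$, so this constant bounds the norm of the trilinear form.

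Let $w$ be a linear form of Euclidean norm one. Then $\mathbb E\,w(X)^2=\frac12\mathbb E\,w(P)^2\le\frac12\mathbb E\,w(Z)^2=\frac12$, and so

$$|w(m_u)|=\tfrac52\big|\mathbb E[u(X)^2w(X)]\big|\le\frac52\cdot\frac{2\sqrt2}5\cdot s_u\cdot\frac1{\sqrt2}=s_u .$$

Thus $|\langle m_u,m_v\rangle|\le s_us_v$, and (3.9)–(3.10) give $R(u^2,v^2)\le0$.

This inequality is strict. If $K$ is not a parallelogram, (3.10) is strict by Theorem 3. If $K$ is a parallelogram, then $m_u=m_v=0$ by symmetry, and $R(u^2,v^2)\le-s_us_v<0$. The set of frames is compact, so Lemma 1 applies with some $\delta>0$.

For a standard Gaussian point, $R(p)=2a^2+b^2+2c^2$ and $\lambda_E=\lambda_H=1$. By scaling and continuity, $\beta\to1$ as the variance of isotropic Gaussian noise tends to infinity. ■

**Theorem 3:** Let $X$ be uniform on a planar convex body $K$ with centroid at the origin. For all linear forms $u,v$ evaluated at $X$,

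$$\mathbb E[u^2v^2]\le\mathbb E[u^2]\,\mathbb E[v^2]+\tfrac75(\mathbb E[uv])^2 . \tag{3.11}$$

If $u,v$ are linearly independent, equality forces $K$ to be a parallelogram. For a parallelogram, equality is attained at every value of the correlation of $u$ and $v$.

*Proof:* Assume $\mathbb E u^2=\mathbb E v^2=1$, and let $\rho=\mathbb E[uv]$. If $|\rho|=1$, the statement is $k\le12/5$. Otherwise let $x$ and $y$ be $u+v$ and $u-v$, scaled to unit variance. They are uncorrelated, and

$$uv=\frac{1+\rho}2\,x^2-\frac{1-\rho}2\,y^2 .$$

We polarize the two-sided bound on $k$, as in Berger's estimate for pinched curvature. By (3.3) and (3.1), $3\,\mathbb E[x^2y^2]\ge\frac{18}5-\frac{12}5$, so $\mathbb E[x^2y^2]\ge\frac25$. Hence

$$\mathbb E[u^2v^2]\le\frac{1+\rho^2}2\cdot\frac{12}5-\frac{1-\rho^2}2\cdot\frac25=1+\frac75\rho^2 .$$

Equality forces $x+y$ to be uniformly distributed. The corresponding chords then have constant length, so both boundary functions are affine and $K$ is a parallelogram.

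Conversely, if $(x\pm y)/\sqrt2$ are independent, uniform and of unit variance, then $x$ and $y$ are triangular. Every estimate above is then an equality, for every $\rho$. ■

## IV. Consequences for Adaptive Fitting

On the coefficients $\boldsymbol a=(a,b,c)^T$, the recursion of [3, Eq. (3.8)] is

$$\boldsymbol a_{n+1}=\eta_n\frac{\boldsymbol a_n^T\tilde{\boldsymbol S}\boldsymbol a_n}{\boldsymbol a_n^T\tilde{\boldsymbol C}\boldsymbol a_n}\,\tilde{\boldsymbol S}^{-1}\tilde{\boldsymbol C}\boldsymbol a_n+(1-\eta_n)\boldsymbol a_n . \tag{4.1}$$

We call $\boldsymbol a$ *elliptic* if $\Delta>0$. The usual power-method argument links (4.1) to $\beta$.

**Lemma 2:** Let $\boldsymbol S$ be fixed and of full rank, and let $\eta_n\in[\eta,1]$ with $\eta>0$. If $\beta<1$ and $\boldsymbol a_0$ is elliptic, then every iterate is elliptic. The iterates converge to a nonzero multiple of the direct fit, with error $O(\max\{\beta,1-\eta\}^n)$. If $\beta>1$, then for every positive gain some elliptic start becomes hyperbolic in one step.

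*Proof:* Let $\theta_1,\theta_2,\theta_3$ be the coordinates of $\boldsymbol a_n$ in an $\tilde{\boldsymbol S}$-orthonormal eigenbasis, and let $\beta_j=\lambda_1/|\lambda_j|\le\beta$ for $j=2,3$. The iterate is elliptic exactly when the denominator of

$$q=\frac{\theta_1^2+\theta_2^2+\theta_3^2}{\theta_1^2-\beta_2\theta_2^2-\beta_3\theta_3^2}$$

is positive, and then $q\ge1$. One step multiplies $\theta_1$ by $1+\eta_n(q-1)$, and multiplies $\theta_j/\theta_1$ by

$$\frac{1-\eta_n-\eta_nq\beta_j}{1-\eta_n+\eta_nq}\in[-\beta,\,1-\eta].$$

If $\beta<1$, both ratios contract at the stated rate, which preserves ellipticity. Also $q-1$ decays at the square of that rate, so $\theta_1$ converges to a nonzero limit.

If $\beta>1$, take $\theta_3=0$ and let $\beta\theta_2^2/\theta_1^2$ increase to 1. Then $q\to\infty$, and the value of $\beta\theta_2^2/\theta_1^2$ after one step tends to $\beta^2>1$. ■

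For full-rank data as in Theorem 2, no condition number is therefore needed to choose the gain. For a noiseless equal-area outline other than an ellipse, every gain in $[3/7,1]$ gives error $O((4/7)^n)$. By continuity and the law of large numbers, $\beta<1$ also holds almost surely for all sufficiently large independent samples from a full-rank model of Theorem 2.

We now compare the two adaptation schemes of [3]. Suppose $K$ translates with constant velocity $\boldsymbol\nu$. Suppose also that each image contributes the whole equal-area outline, with independent admissible noise of a fixed law. Up to scale and a translation of the data, the accumulated scatter matrix is that of

$$Z=P+N-T\boldsymbol\nu . \tag{4.2}$$

Here $T$ is the age of an image. It is independent of $P$ and $N$, and its law is given by the adaptation weights.

### A. Sliding Window

For a window of $L$ images, $T$ is uniform on $\{0,\dots,L-1\}$. Its third cumulant is zero and its fourth is $-(L^4-1)/120\le0$. Hence $N-T\boldsymbol\nu$ is admissible. Theorem 2 gives $\beta<1$ for every convex body, velocity, window length and admissible noise.

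### B. Discounting

With discount factor $\alpha\in(0,1)$, the steady-state weights are $\Pr(T=j)=(1-\alpha)\alpha^j$. This law has squared skewness $(1+\alpha)^2/\alpha$ and kurtosis $3+(1+4\alpha+\alpha^2)/\alpha$. Thus $k-1-\gamma^2=4$ for every $\alpha$.

Take $\boldsymbol\nu$ along the $x$ axis and $N$ isotropic Gaussian with standard deviation $\sigma$. Let $\sigma\to\infty$ and $|\boldsymbol\nu|/\sigma\to\infty$, and standardize both coordinates. The moments of (4.2) converge to those of an independent pair, with $-x$ standardized geometric and $y$ Gaussian. In this limit

$$R(p)=4a^2+b^2+2c^2,\qquad\lambda_E=\sqrt2,\qquad\lambda_H=1 .$$

Hence $\beta\to\sqrt2$. For every convex body and every discount factor, there are therefore a speed and a Gaussian noise level at which the hyperbola wins. By Lemma 2, the recursion can then leave the set of ellipses.

## V. Applications to Other Sampling Rules

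*Uneven sampling.* Suppose the data have a density with respect to the law of $P$, with values in $[c_1,c_2]$ and $c_1>0$. Every residual changes by a factor in that interval, so $\beta\le4c_2/(7c_1)$. The ellipse still wins whenever $c_2/c_1<7/4$.

*Arc length.* Some restriction on the sampling is necessary. Sample an isosceles triangle by arc length, let its base shrink to zero, and map it affinely onto a fixed triangle. The limiting law lies on two sides. Its residual form $R_0$ vanishes only on the multiples of one hyperbolic form, so $\lambda_H\to0$. On the other hand, eventually $R\ge R_0/2$, and $R_0$ is bounded below on the unit vectors of the closed cone $\Delta\ge0$. Thus $\lambda_E$ stays away from zero, and $\beta\to\infty$.

*Filled regions.* Let the data be $X$ itself, with identity covariance. If $K$ is centrally symmetric, (2.2) and Theorem 3 give $R(u^2,v^2)\le0$ in every frame. Thus $\beta\le1$, strictly unless $K$ is a parallelogram. For the square, $R(p)=\frac45(a^2+c^2)+b^2$, so $\beta=1$.

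Without symmetry the hyperbola can win. For a filled triangle, the moments found in Theorem 1 give $\lambda_E=3/5$ and $R(x^2,y^2)=3/25$. Hence $\lambda_H=12/25$ and $\beta=5/4$. We have not determined whether this is the largest value among filled convex regions.

## VI. Appendix

- Proof of the moment bounds (3.1).

The last bound in (3.1), combined with $k\le12/5$, refines the inequality $\gamma^2\le8/25$, which is the concave case of a result of Lee and Yue [10]. The bound $k\ge9/5$ is classical for symmetric unimodal laws but fails for general unimodal ones [11]. We prove all three bounds together and claim no priority for the two that involve $k$ alone.

**Claim 1:** Let $\xi$ have mean zero, variance one, and a density that is concave on its support $[v_1,v_2]$. Then $\gamma=\mathbb E\xi^3$ and $k=\mathbb E\xi^4$ satisfy (3.1). We have $k=12/5$ exactly when the density is triangular, possibly with its peak at an endpoint. We have $k=9/5$ exactly when it is uniform.

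*Proof:* We use the classical representation of a concave density as a mixture of triangular densities on $[v_1,v_2]$ with a random peak $c\in[v_1,v_2]$. It follows by subtracting the affine interpolant of the endpoint values and applying the Green function of $-d^2/dx^2$.

The triangular density with peak $c$ is the law of $D_1v_1+D_2v_2+D_3c$, where $(D_1,D_2,D_3)$ is uniform on the probability simplex. Its $n$th moment is $2h_n/[(n+1)(n+2)]$, where $h_n$ is the complete homogeneous symmetric polynomial in $v_1,v_2,c$. Therefore

$$\mathbb Eh_1=0,\qquad\mathbb Eh_2=6,\qquad\mathbb Eh_3=10\gamma,\qquad\mathbb Eh_4=15k .$$

Put $\mu=\mathbb Ec=-(v_1+v_2)$, $e=c-\mu$, $e_j=\mathbb Ee^j$ and $s=\mu^2-v_1v_2$. The recurrence $h_n=h_n(v_1,v_2)+c\,h_{n-1}$ gives

$$\begin{aligned}
h_2&=s+\mu e+e^2,\\
h_3&=\mu^3-\mu s+(s+\mu^2)e+2\mu e^2+e^3,\\
h_4&=s^2+2\mu^3e+(s+3\mu^2)e^2+3\mu e^3+e^4 .
\end{aligned}$$

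Let $\omega(c)=(c-v_1)(v_2-c)=s-3\mu^2-3\mu e-e^2$, which is nonnegative on $[v_1,v_2]$. Taking expectations,

$$6=s+e_2,\qquad10\gamma=\mu^3-\mu s+2\mu e_2+e_3, \tag{6.1}$$

$$W:=36-15k=e_2^2+\mathbb E[e^2\omega(c)] . \tag{6.2}$$

Thus $k\le12/5$, with equality exactly when $c$ is constant.

For the lower bounds, put $t=e_3/e_2$, or $t=0$ if $e_2=0$. The point $\mu+t$ is a weighted mean of $c$, so $w:=\omega(\mu+t)\ge0$. Expanding (6.2),

$$e_2w-W=e_4-t^2e_2-e_2^2=\mathbb E(e^2-te-e_2)^2\ge0 . \tag{6.3}$$

Consider the symmetric matrix

$$\boldsymbol J=\begin{bmatrix}\mu&\sqrt{e_2}&0\\ \sqrt{e_2}&\mu+t&\sqrt w\\ 0&\sqrt w&-2\mu-t\end{bmatrix}.$$

By (6.1), its characteristic polynomial is

$$(z-\mu)(z^2+\mu z+\mu^2-s)-e_2(z+2\mu+t)=z^3-6z-10\gamma .$$

The traces of $\boldsymbol J,\boldsymbol J^2,\boldsymbol J^3,\boldsymbol J^4$ are therefore $0,\ 12,\ 30\gamma,\ 72$.

Keeping only the off-diagonal entries of $\boldsymbol J$ and using (6.3),

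$$12=\operatorname{tr}\boldsymbol J^2\ge2(e_2+w)\ge4\sqrt W .$$

Hence $W\le9$, that is, $k\ge9/5$. Equality forces $\mu=t=0$ and $e_2=w=s=3$. Then $v_2=-v_1=\sqrt3$ and $c=\pm\sqrt3$ with equal probabilities, which gives the uniform density. That density does have $k=9/5$.

Finally, let $\boldsymbol M=\boldsymbol J^2-\frac52\gamma\boldsymbol J-4\boldsymbol I$. Its $(1,3)$ and $(3,1)$ entries equal $\sqrt{e_2w}$, so

$$72-30k=2W\le2e_2w\le\operatorname{tr}\boldsymbol M^2=24-75\gamma^2 .$$

This is $k\ge\frac85+\frac52\gamma^2$. ■
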